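\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mar}{\overline{\mathrm{mar}}}

\title{Optimal AdaBoost Need Not Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Snedeker's \emph{Optimal AdaBoost Converges} \cite{sned} asserts that the normalized classifier of Optimal AdaBoost always has a limit. We cannot give a simpler proof of that theorem at full strength, because it is false. After short proofs of the parts that we can recover, we construct a counterexample with twelve hypotheses and twelve distinct training points, taken with repetition. The run starts from uniform weights and never meets a tie. The normalized margin of one training point oscillates between $3/5$ and $11/15$, and the label predicted at a test point changes infinitely often. The proof is self-contained and can be checked by hand.
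\end{abstract}

\section{Introduction}

AdaBoost's ability to generalize is commonly explained by the margins it attains on the training set \cite{margin}, so it is natural to ask whether those margins settle down. Rudin, Daubechies, and Schapire \cite{rds} computed their limits in cases where the algorithm cycles. Belanich and Ortiz \cite{bo} gave convergence results for the classifier under additional conditions concerning ties. Wang \cite{wang} recently showed that the weights need not approach a cycle, and noted that this is compatible with convergence of the classifier.

Snedeker \cite{sned} claims that the normalized classifier converges whenever the edges lie in $(0,1)$. The argument observes that a normalized margin is a bounded sequence $(z_t)$ with $z_{t+l}-z_t\to0$ for each fixed $l$, and concludes that it converges. This inference is invalid, as $z_t=\sin(\log t)$ shows. We prove in Theorem~\ref{thm:main} that the gap cannot be repaired, and we know of no earlier counterexample. The idea is to let three heavy training points hold the step size almost constant while much lighter points decide among nearly equal hypotheses. The light points switch between two behaviors, and each stay lasts about twice as long as the previous one.

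\section{Preliminaries}

Fix a training set $S=((x_i,y_i))_{i=1}^n$ in $\mathcal X\times\{\pm1\}$ and hypotheses $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. \textbf{Optimal AdaBoost} starts from the uniform \textbf{weight vector} $\vec w_0$ and performs the following steps for $t=0,1,2,\dots$
\begin{enumerate}
\item Choose $h_t\in\mathcal H$ maximizing the \textbf{edge} $\sum_iw_{t,i}y_ih(x_i)$, and call the maximum $r_t$.
\item Set the \textbf{learning coefficient} $\alpha_t=\frac12\log\frac{1+r_t}{1-r_t}$.
\item Set $w_{t+1,i}=w_{t,i}e^{-\alpha_ty_ih_t(x_i)}/Z_t$, where $Z_t=\sqrt{1-r_t^2}$ makes the sum equal to $1$.
\end{enumerate}
As in \cite{sned}, we consider runs with $0<r_t<1$ for all $t$. With $A_t=\sum_{k=0}^t\alpha_k$, the \textbf{normalized classifier} and the \textbf{normalized margins} are
\[
f_t(x)=\frac1{A_t}\sum_{k=0}^t\alpha_kh_k(x),\qquad \mar_{t,i}=y_if_t(x_i).
\]

The \textbf{mistake set} of a hypothesis is the set of training points that it misclassifies. The algorithm has an equivalent description by \textbf{unnormalized weights} $W_t$, proportional to $\vec w_t$. Write $W_t(E)$ for the total weight of a set $E$. At iteration $t$ the algorithm selects a mistake set $E_t$ of least weight, multiplies the weights in $E_t$ by
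\begin{equation}\label{eq:mult}
q_t=e^{2\alpha_t}=\frac{W_t(E_t^c)}{W_t(E_t)},
\end{equation}
and leaves the others alone. Copies of a labeled point are updated together, so we merge them. Uniform initialization then means that $W_0(z)$ is the number of copies of $z$ in $S$.

\section{Formal Results}

We begin with what can be recovered from the convergence claim. Put $\Gamma_t=-A_t^{-1}\sum_{k=0}^t\log Z_k$. Unrolling the weight update and taking logarithms gives
\begin{equation}\label{eq:identity}
\mar_{t,i}=\Gamma_t-\frac{\log(nw_{t+1,i})}{A_t}.
\end{equation}

\begin{proposition}\label{prop:sandwich}
At every iteration,
\[
\Gamma_t-\frac{\log n}{A_t}\le\min_i\mar_{t,i}\le\sum_iw_{t+1,i}\,\mar_{t,i}\le\Gamma_t .
\]
\end{proposition}
\begin{proof}
The first inequality follows from \eqref{eq:identity} and $w_{t+1,i}\le1$. The second compares a minimum with an average. The third follows from \eqref{eq:identity} and $\sum_iw_{t+1,i}\log(nw_{t+1,i})\ge0$, which is Jensen's inequality.
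\end{proof}

\begin{corollary}\label{cor:cycle}
Let $\mathcal H$ be finite. Suppose that for some $l\ge1$ the vectors $\vec w_t$ converge along each residue class modulo $l$, and that the best edge under each limit vector lies in $(0,1)$. Then the minimum normalized margin converges. If each limit vector also has a unique best hypothesis, then $f_t(x)$ converges for every $x\in\mathcal X$.
\end{corollary}
\begin{proof}
The best edge is continuous in the weights, so $\alpha_t$ and $\log Z_t$ converge along each residue class. Their running averages therefore converge, the first to a positive number. Thus $A_t\to\infty$ and $\Gamma_t$ converges, and Proposition~\ref{prop:sandwich} gives the first claim. Under the uniqueness assumption, $h_t$ is eventually periodic, so the running averages of $\alpha_th_t(x)$ converge too.
\end{proof}

We claim no novelty for these two statements. The proposition combines the smooth margin bound of \cite[Proposition 3.1]{rsd} with the entropy bound of \cite{sned}, and the corollary is essentially the cyclic case studied in \cite{rds}. Neither is needed for the counterexample.

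We now turn to that counterexample, starting with an idealized process whose multiplier is constant. Fix
\[
\varphi=\frac{1+\sqrt5}2,\qquad q=\varphi^3,\qquad p=\sqrt q=2.058\ldots,\qquad\kappa=1.03 .
\]
These constants satisfy
\begin{equation}\label{eq:constants}
\frac p{1+\kappa}>1.01,\qquad\frac{1+\kappa p}{1+p}>1.01 .
\end{equation}

\begin{definition}
Take four \textbf{letters} $u,v,a,b$, and write sets of letters as words. The five \textbf{menus} are
\[
\mathcal M_0=\{uv\},\quad\mathcal M_1=\mathcal M_3=\{ua,\,vb\},\quad\mathcal M_2=\{va,\,ub\},\quad\mathcal M_4=\{vab,\,uab,\,uv\}.
\]
The \textbf{menu process} gives $(u,v,a,b)$ the initial weights $U_0=(1,p,\kappa,\kappa/p)$. At step $s=0,1,\dots$ it selects the lightest set $D_s\in\mathcal M_{s\bmod5}$ and obtains $U_{s+1}$ from $U_s$ by multiplying the weights in $D_s$ by $q$. A \textbf{pass} is a block of five steps through $\mathcal M_0,\dots,\mathcal M_4$.
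\end{definition}

The pair $u,v$ acts as a switch. Relative to this pair, one of $a,b$ rises by a factor $q$ per pass while the other falls by a factor $q^2$. When the rising letter catches up, the switch flips, and the other letter needs about twice as long to climb back.

\begin{lemma}\label{lem:menu}
The passes split into consecutive \textbf{epochs} $k=0,1,\dots$, where epoch $k$ has $2^{k+2}-3$ passes. Each pass selects
\[
uv,\ ua,\ va,\ ua,\ vab\quad\text{in an even epoch},\qquad uv,\ vb,\ ub,\ vb,\ uab\quad\text{in an odd epoch},
\]
except that the very last selection of each epoch is $uv$. At every step $s$, each other set on the menu is more than $1.01$ times as heavy as $D_s$. Moreover, $U_s(z)=O(q^{4s/5})$ for each letter $z$.
\end{lemma}
\begin{proof}
Write $[e_1,e_2,e_3,e_4]$ for the weights $(p^{e_1},p^{e_2},\kappa p^{e_3},\kappa p^{e_4})$. Selecting a letter adds $2$ to its exponent. Suppose that a pass starts, up to a common factor, from
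\[
\sigma(i,j)=[0,1,-i,-j],\qquad i\ge0\text{ even},\quad j\ge1\text{ odd}.
\]
We claim that it runs as follows.
\[
\begin{array}{c|l|l}
\text{menu}&\text{weights before the step}&\text{selection}\\\hline
\mathcal M_0&[0,\,1,\,-i,\,-j]&uv\\
\mathcal M_1&[2,\,3,\,-i,\,-j]&ua\\
\mathcal M_2&[4,\,3,\,2-i,\,-j]&va\\
\mathcal M_3&[4,\,5,\,4-i,\,-j]&ua\\
\mathcal M_4&[6,\,5,\,6-i,\,-j]&vab\text{ if }i\ge2,\quad uv\text{ if }i=0
\end{array}
\]
The first selection is forced. Consider any later row, with $i\ge2$ in the last one, and let $\mu$ be the weight of the lighter of $u,v$. The listed set consists of that letter together with letters of total weight at most $\kappa\mu$. (In the last row this uses $p^4+p^{-1}\le p^5$.) Every competitor contains the heavier of $u,v$, which weighs $p\mu$. In the remaining case, the last row with $i=0$, the set $uv$ weighs $(1+p)p^5$ and each competitor weighs at least $(1+\kappa p)p^5$. By \eqref{eq:constants}, all the selections are as listed and have the stated gap.

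Call the simultaneous exchange $u\leftrightarrow v$, $a\leftrightarrow b$ the \emph{mirror}. It preserves every menu. If $i\ge2$, the pass ends at $[6,7,8-i,2-j]$, which is proportional to $\sigma(i-2,j+4)$. If $i=0$, it ends at $[8,7,6,-j]$, which is proportional to the mirror image of $\sigma(j+7,1)$, and we declare the epoch finished.

An epoch starting from $\sigma(2N-2,1)$ thus has $N$ passes. The last of them starts from $\sigma(0,4N-3)$ and ends at the mirror image of $\sigma(4N+4,1)$. So the next epoch is mirrored and has $2N+3$ passes. Since $U_0=\sigma(0,1)$, the lengths are $1,5,13,\dots$, that is, $2^{k+2}-3$. Finally, no letter is selected more than four times in a pass, which gives the bound on $U_s$.
\end{proof}

Stays of geometrically growing length are a classical obstruction to the convergence of time averages. They occur in Shapley's example for fictitious play \cite{shapley} and near attracting heteroclinic cycles \cite{gaun}, and we take the idea from those settings. To realize it in AdaBoost, we obtain the multiplier $q$ from the golden-ratio $3$-cycle of \cite{rds} (see also \cite{cycles}) and use five more points to present the menus in order. We set the initial weights by repeating points, as is also done in \cite{wang}.

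\begin{definition}\label{def:instance}
The twelve training points, labeled arbitrarily, are three \textbf{heavy points} $g_0,g_1,g_2$, five \textbf{clock points} forming a set $C=\{c_0,\dots,c_4\}$, and the letters $u,v,a,b$. Subscripts of $g$ are read modulo $3$ and those of $c$ modulo $5$. Let $L=C\cup\{u,v,a,b\}$. The twelve hypotheses have the mistake sets
\[
\{g_1\},\qquad\{g_2\},\qquad E(j,D)=\{g_0\}\cup(C\setminus\{c_j\})\cup D\quad(0\le j\le4,\ D\in\mathcal M_j).
\]
For a large integer $M$, put
\[
V_0(g_i)=M^3\varphi^i\ \ (0\le i\le2),\qquad V_0(c_j)=M^2q^{-j/5}\ \ (0\le j\le4),\qquad V_0=MU_0\text{ on the letters}.
\]
The training set contains $W_0(z)=\lceil V_0(z)\rceil$ copies of each point $z$. The \textbf{intended selections} are
\[
E_t^*=\{g_t\}\quad\text{if }3\nmid t,\qquad E^*_{3s}=E(s\bmod5,\,D_s).
\]
The \textbf{model weights} $V_{t+1}$ are obtained from $V_t$ by multiplying the weights in $E_t^*$ by $q$.
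\end{definition}

From here on, the constants in $O(\cdot)$ are absolute. In particular, they depend on neither $M$ nor $t$. Induction gives
\begin{equation}\label{eq:model}
V_t(g_{t+i})=M^3\varphi^{t+i}\quad(0\le i\le2),\qquad V_{3s}(c_{s+j})=M^2q^{(4s-j)/5}\quad(0\le j\le4),
\end{equation}
and $V_{3s}=MU_s$ on the letters. Since model weights never decrease, Lemma~\ref{lem:menu} yields
\begin{equation}\label{eq:light}
V_t(L)=O(M^2\varphi^{4t/5}).
\end{equation}
Let $\delta=1/250$, so that $e^{2\delta}<1.01$. Call weights $W$ \textbf{close} to $V_t$ if $|\log(W(z)/V_t(z))|\le\delta$ at all twelve points.

\begin{lemma}\label{lem:choice}
If $M$ is large enough, then for every $t$ and every $W$ close to $V_t$, the unique mistake set of least $W$-weight is $E_t^*$.
\end{lemma}
\begin{proof}
Each mistake set contains exactly one heavy point. By \eqref{eq:model}, the other heavy points outweigh $g_t$ by at least $(\varphi e^{-\delta}-e^\delta)M^3\varphi^t$. By \eqref{eq:light}, this exceeds $W(L)$ for large $M$. So a lightest mistake set contains $g_t$, which settles the case $3\nmid t$.

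Let $t=3s$. The point $c_s$ outweighs every other clock point by at least $(e^{-\delta}-e^\delta q^{-1/5})M^2q^{4s/5}$. For large $M$ this exceeds the total weight $O(Mq^{4s/5})$ of the letters. So a lightest mistake set omits $c_s$ and has the form $E(s\bmod5,D)$. The gap in Lemma~\ref{lem:menu}, together with $e^{2\delta}<1.01$, forces $D=D_s$.
\end{proof}

\begin{lemma}\label{lem:follow}
If $M$ is large enough, then $W_t$ is close to $V_t$ for every $t$, so Optimal AdaBoost selects $E_t^*$ without a tie. Moreover,
\[
\sum_{t=0}^\infty|\log(q_t/q)|=O(1/M).
\]
\end{lemma}
\begin{proof}
Rounding gives $\log(W_0(z)/V_0(z))=O(1/M)$, so closeness holds at time $0$. Assume that it holds at times $0,\dots,t$. By Lemma~\ref{lem:choice}, $E_k=E_k^*$ for $k\le t$, so the only heavy point updated at iteration $k$ is $g_k$. Hence there are numbers $m_0,\dots,m_{t+3}$ with
\[
W_k(g_{k+i})=m_{k+i},\qquad m_{k+3}=q_km_k\qquad(0\le k\le t,\ 0\le i\le2).
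\]
For $k\le t$, closeness gives $m_k<m_{k+1}<m_{k+2}$. By \eqref{eq:mult},
\[
m_{k+3}=m_k\,\frac{m_{k+1}+m_{k+2}+W_k(L\setminus E_k)}{m_k+W_k(L\cap E_k)}=(m_{k+1}+m_{k+2})e^{\xi_k},
\]
where $|\xi_k|\le W_k(L)/m_k=O(M^{-1}\varphi^{-k/5})$ by closeness, \eqref{eq:model}, and \eqref{eq:light}. This is the Fibonacci recurrence with summable errors.

Put $d_k=\log(m_{k+1}/m_k)-\log\varphi$ and $\psi(x)=\log(1+e^{-x})$. Dividing the recurrence by $m_{k+2}$ gives
\[
\log\varphi+d_{k+2}=\psi(\log\varphi+d_{k+1})+\xi_k .
\]
The function $\psi$ fixes $\log\varphi$ and is $\frac12$-Lipschitz on $[0,\infty)$. Therefore $|d_{k+2}|\le\frac12|d_{k+1}|+|\xi_k|$. Summing over $0\le k\le t$ and rearranging,
\[
\sum_{k=0}^{t+2}|d_k|\le|d_0|+2|d_1|+2\sum_{k=0}^t|\xi_k|=O(1/M),
\]
because $d_0$ and $d_1$ come only from rounding. Since $\log(q_k/q)=d_k+d_{k+1}+d_{k+2}$, we get $\sum_{k=0}^t|\log(q_k/q)|=O(1/M)$. Thus, at every point $z$,
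\[
\left|\log\frac{W_{t+1}(z)}{V_{t+1}(z)}\right|\le\left|\log\frac{W_0(z)}{V_0(z)}\right|+\sum_{k=0}^t|\log(q_k/q)|=O(1/M).
\]
The constant is independent of $t$, so a single large $M$ makes the right side at most $\delta$ at every stage. This completes the induction, and letting $t\to\infty$ gives the bound on the series.
\end{proof}

\begin{theorem}\label{thm:main}
There are a finite training set and a class of twelve hypotheses on which Optimal AdaBoost, started from uniform weights, has a unique best hypothesis and an edge $r_t\in(0.6,0.7)$ at every iteration, but $f_t$ does not converge. Specifically, a training example $(a,y)$ satisfies
\[
\liminf_{t\to\infty}yf_t(a)=\frac35,\qquad\limsup_{t\to\infty}yf_t(a)=\frac{11}{15},
\]
and a point $x^*$ outside the training set satisfies
\[
\liminf_{t\to\infty}f_t(x^*)=-\frac1{15},\qquad\limsup_{t\to\infty}f_t(x^*)=\frac1{15}.
\]
\end{theorem}
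\begin{proof}
Use Definition~\ref{def:instance} with $M$ large. By Lemma~\ref{lem:follow}, there are no ties, and every edge $r_t=(q_t-1)/(q_t+1)$ is within $O(1/M)$ of $(q-1)/(q+1)=1/\varphi=0.618\ldots$ The same lemma gives $\alpha_t\to\frac12\log q>0$. Hence, for every $x$,
\[
f_t(x)=\frac1{t+1}\sum_{k=0}^th_k(x)+o(1).
\]

Each pass of the menu process corresponds to $15$ iterations of AdaBoost. Let $\pi_t$ be the fraction of the iterations $0,\dots,t$ that lie in even epochs. Epochs $0,\dots,K$ contain $2^{K+3}+O(K+1)$ passes, of which $\frac23\,2^{K+3}+O(K+1)$ lie in epochs with the parity of $K$. Since $\pi_t$ is monotone during each epoch,
\[
\liminf_{t\to\infty}\pi_t=\frac13,\qquad\limsup_{t\to\infty}\pi_t=\frac23 .
\]

By Lemma~\ref{lem:menu}, the point $a$ is misclassified four times per pass in even epochs and once per pass in odd epochs. The only exceptions are the last passes of epochs, and there are $O(\log t)$ of those up to time $t$. So
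\[
yf_t(a)=\frac7{15}\pi_t+\frac{13}{15}(1-\pi_t)+o(1),
\]
which gives the first pair of limits.

Now add a point $x^*$ to $\mathcal X$. The values of the hypotheses there do not affect the run. Give the value $+1$ to those with mistake sets
\[
\{g_1\},\quad E(0,uv),\quad E(1,ua),\quad E(2,va),\quad E(3,ua),
\]
and $-1$ to the others. In any pass, the votes of $\{g_1\}$ and $\{g_2\}$ cancel, as do the votes from menus $0$ and $4$. The other three votes are all $+1$ in an even epoch and all $-1$ in an odd one. Therefore $f_t(x^*)=(2\pi_t-1)/5+o(1)$, which gives the second pair of limits.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} refutes the main theorem of \cite{sned} whether convergence of $f_t$ is required on all of $\mathcal X$ or only on the training set, and under every rule for breaking ties. It also refutes the claim there that the normalized coefficient of each dichotomy converges, since $f_t(a)$ is a fixed linear combination of those coefficients.

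Several natural extra assumptions do not help. Every distribution on our training set admits an edge of at least $1/3$, because three of the mistake sets are disjoint. Repeated points can be replaced by distinct points that the hypotheses treat alike. The class can also be closed under negation: the complement of a mistake set contains a heavy point other than $g_t$, so the first step of Lemma~\ref{lem:choice} excludes it.

Even convergence of the weights to a cycle is not enough. In the proof of Lemma~\ref{lem:follow} we have $d_t\to0$ and $W_t(L)/m_t\to0$, so our weight vectors approach the $3$-cycle of \cite{rds}. This distinguishes the example from Wang's \cite{wang}, where the weights approach no cycle. On our limit cycle the ten hypotheses that misclassify $g_0$ have equal edges. Thus the uniqueness assumption in Corollary~\ref{cor:cycle} cannot be replaced by uniqueness at every iteration. We make no claim about the conditional theorems of \cite{bo}, beyond noting that the absence of ties along the run is not by itself sufficient.

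Finally, the \emph{minimum} normalized margin does converge in our example. Its limit is $1/3$, by Proposition~\ref{prop:sandwich} and $r_t\to1/\varphi$. For any run with $A_t\to\infty$, that proposition shows that the minimum margin converges exactly when $\Gamma_t$ does. We have neither proved nor refuted that this always happens.

\begin{thebibliography}{9}
\bibitem{bo} J.~Belanich and L.~E. Ortiz. On the convergence properties of Optimal AdaBoost. arXiv:1212.1108, version of January 2023.
\bibitem{gaun} A.~Gaunersdorfer. Time averages for heteroclinic attractors. \emph{SIAM Journal on Applied Mathematics}, 52:1476--1489, 1992.
\bibitem{rds} C.~Rudin, I.~Daubechies, and R.~E. Schapire. The dynamics of AdaBoost: cyclic behavior and convergence of margins. \emph{Journal of Machine Learning Research}, 5:1557--1595, 2004.
\bibitem{rsd} C.~Rudin, R.~E. Schapire, and I.~Daubechies. Analysis of boosting algorithms using the smooth margin function. \emph{Annals of Statistics}, 35(6):2723--2768, 2007.
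\bibitem{margin} R.~E. Schapire, Y.~Freund, P.~Bartlett, and W.~S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26(5):1651--1686, 1998.
\bibitem{shapley} L.~S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}, Princeton University Press, 1964.
\bibitem{cycles} C.~Snedeker. Limit cycles of AdaBoost. arXiv:2209.06928, 2022.
\bibitem{sned} C.~Snedeker. Optimal AdaBoost converges. arXiv:2210.07808, 2022.
\bibitem{wang} E.~Y. Wang. Resolving AdaBoost cycling with LLMs: a computer-assisted counterexample. arXiv:2604.07055, 2026.
\end{thebibliography}

\end{document}
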